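\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Riccati synthesis with memory and unbounded control]{Riccati synthesis for evolution equations with memory and unbounded control, and its exact threshold for viscoelastic waves}
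\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the finite horizon linear-quadratic problem for a Volterra integro-differential equation in a Hilbert space. Acquistapace and Bucci solved it in closed loop, through a system of three Riccati equations, for bounded control operators and scalar square integrable kernels. We prove the same conclusions for unbounded control operators and unbounded integrable operator kernels, under regularity hypotheses on the open-loop equation which require neither analyticity nor commutativity. For second order equations with a completely monotone kernel in the principal part, an admissible control operator and the energy as state cost, the hypotheses are also necessary. They hold exactly when the control operator becomes bounded after division by the attenuation rate $d(\lambda)$ of the medium. For the wave equation with such a memory and Dirichlet control of the pressure, the condition is $\int_1^\infty d(\lambda)^{-2}d\lambda<\infty$, on every smooth bounded domain. For kernels of order $t^{-\alpha}$ at the origin it means $\alpha>1/2$. When it fails, the optimal control of a generic initial state is unbounded.
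\end{abstract}

\maketitle

\section{Introduction}

The optimal control of a system $y'=Ay+Bu$ with a quadratic cost is expected to be the feedback $u=-B^*P(t)y$, where $P$ solves a differential Riccati equation. If the control acts on the boundary, $B^*$ is a trace operator, and the gain $B^*P(t)$ is bounded only if $P(t)$ is regularizing. Parabolic dynamics provide this effect. For hyperbolic dynamics the classical theory obtains it from a smoothing hypothesis on the observation, which excludes the energy as a cost. See \cite{bddm,lt} for both theories.

For equations with memory, Pritchard and You \cite{py} found a causal representation of the optimal control through a Fredholm equation. A system of Riccati equations was derived by Pandolfi \cite{pa1,pa2} in finite dimension. Stochastic Volterra equations with finite dimensional state are treated in \cite{amp,hw}, among others. The starting point of this paper is the theorem of Acquistapace and Bucci \cite{ab1}, who solved the problem for
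\begin{equation}\label{e:model}
w'(t)=Aw(t)+\int_0^tK(t-s)w(s)\,ds+Bu(t)
\end{equation}
in a Hilbert space. There $B$ is bounded, while $K$ is square integrable and either scalar or bounded and commuting with $e^{tA}$. Unbounded control operators are left in \cite{ab1} to later work.

The closest later results known to us concern analytic semigroups. Acquistapace and Bucci studied equations with memory of the input and no memory of the state, first with bounded $B$ \cite{ab2} and then with parabolic boundary control \cite{ab3}. Pandolfi \cite{pa3} solved the boundary control problem for the strongly damped wave equation by reducing it to a heat equation with an exponential kernel. He conjectures there that his method can be adapted to boundary controlled systems with persistent memory. We know of no Riccati theory for boundary control of wave equations with singular memory.

The present work has two aims.
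\begin{itemize}
\item We extend the theorem of \cite{ab1} to unbounded $B$ and to kernels $K$ which are merely integrable and may have the same order as $A$. Our hypotheses involve only the open-loop equation.
\item We determine exactly when the theorem holds for viscoelastic equations with completely monotone kernel, admissible control and energy cost. Here $A$ generates a unitary group and the observation is the identity, so any regularization must come from the memory.
\end{itemize}
It is well known that singular kernels smooth propagating waves \cite{hr}. Theorem~\ref{t:visco} identifies how much of this effect is necessary and sufficient for a bounded gain.

Several of our tools are borrowed. The Riccati system and the variational scheme come from \cite{pa1,ab1,lt}, and completion of squares is the usual route to uniqueness \cite{bddm}. We use resolvents in the sense of Grimmer \cite{gr}, a weight on histories as in Dafermos \cite{da}, and the extension of $B^*$ due to Weiss \cite{we}. Lemma~\ref{l:key} is a version of the Bellman--Krein formula for Fredholm resolvents \cite{be}. The splitting of a viscoelastic mode into a damped oscillation and a remainder is in the spirit of Hannsgen and Wheeler \cite{haw}. The use of Carleson measures for admissibility goes back to Ho and Russell \cite{hor}.

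\subsection{The model and the minimization problem}

Let $H,U$ be separable complex Hilbert spaces and let $T>0$. Let $A$ generate a $C_0$-semigroup on $H$, and write $\cD$ for $\cD(A)$ with the graph norm. Throughout,
\[
K\in L^1(0,T;\cL(\cD,H)),\qquad B\in\cL(U,[\cD(A^*)]'),\qquad Q\in\cL(H),\quad Q=Q^*\ge0 .
\]
For large integers $n$ put $I_n=n(n-A)^{-1}$ and $B_n=I_nB\in\cL(U,H)$. Both $I_n$ and $I_n^*$ tend strongly to the identity. We set
\[
B^*y:=\lim_{n\to\infty}B_n^*y\quad\text{whenever the limit exists in }U .
\]
This is the usual adjoint on $\cD(A^*)$, and on all of $H$ if $B$ is bounded.

\begin{assumptions}\label{a:main}\
\begin{enumerate}
\item[\bf H1.] There is a family $F(t)\in\cL(H)\cap\cL(\cD)$, $t\in[0,T]$, strongly continuous on $H$ and on $\cD$, with $F(0)=I$. For $x\in\cD$ one has $F(\cdot)x\in C^1([0,T];H)$ and
\[
F'(t)x=AF(t)x+\int_0^tK(t-s)F(s)x\,ds=F(t)Ax+\int_0^tF(t-s)K(s)x\,ds .
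\]
\item[\bf H2.] For $s\le\tau\le t$ and $x\in\cD$ let
\[
M(t,s,\tau)x=\int_\tau^tF(t-r)K(r-s)x\,dr .
\]
There is a nonincreasing integrable function $m\colon(0,T]\to[1,\infty)$ such that $|M(t,s,\tau)x|\le Cm(\tau-s)|x|$ when $s<\tau$. For such $s$ we extend $M(t,s,\tau)$ to $H$.
\item[\bf H3.] For $u\in L^2(0,T;U)$ the functions $L^nu(t)=\int_0^tF(t-s)B_nu(s)\,ds$ converge in $L^2(0,T;H)$ to a limit $Lu$. There is $p\in[2,\infty)$ such that the convergence is uniform on $[0,T]$ whenever $u\in L^p(0,T;U)$.
\item[\bf H4.] For $h\in C([\tau,T];H)$ let $\zeta_h(t)=\int_t^TF(r-t)^*Qh(r)\,dr$. Let $\cX_\tau$ be the space of those $h$ for which $B_n^*\zeta_h$ converges uniformly on $[\tau,T]$, with the norm $\|h\|_\infty+\sup_n\|B_n^*\zeta_h\|_\infty$. For $x\in H$, $s<\tau<T$ and $u\in L^p(0,T;U)$, the functions below belong to the indicated spaces and
\begin{gather*}
\|F(\cdot-\tau)x\|_{\cX_\tau}\le C|x|,\qquad \|M(\cdot,s,\tau)x\|_{\cX_\tau}\le Cm(\tau-s)|x|,\\
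\|Lu\|_{\cX_0}\le C\|u\|_p .
\end{gather*}
The first bound is required for $\tau=0$ as well.
\end{enumerate}
\end{assumptions}

H1--H3 express the well-posedness of \eqref{e:model}. H4 says that the adjoint states of open-loop trajectories have a continuous trace. The following classes are discussed in the Appendix.

\begin{proposition}\label{p:classes}
H1--H4 hold for every $Q$ in each of the following cases, where $0\le\gamma<1$.
\begin{enumerate}
\item[(i)] $K\in L^1(0,T;\cL(H))$ and $\|e^{tA}B\|_{\cL(U,H)}\le Ct^{-\gamma}$ on $(0,T]$. Here $m=1$.
\item[(ii)] $e^{tA}$ is analytic and exponentially stable, $(-A)^{-\gamma}B\in\cL(U,H)$, and $K=(k_1-k_2)A$ with $k_1,k_2$ completely monotone and integrable near $0$. Here $m=1+k_1+k_2$.
\end{enumerate}
\end{proposition}

The setting of \cite{ab1} is contained in (i) with $\gamma=0$.

The state space at time $\tau$ is
\[
Y_\tau=H\times L^2\big((0,\tau),m(\tau-s)ds;H\big),\qquad Y_0=H .
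\]
For $X=(x,\xi)\in Y_\tau$ and $u\in L^2(\tau,T;U)$, the \emph{mild solution} of \eqref{e:model} with $w(\tau)=x$ and history $\xi$ is
\begin{equation}\label{e:mild}
w=E_\tau X+L_\tau u,\qquad E_\tau X(t)=F(t-\tau)x+\int_0^\tau M(t,s,\tau)\xi(s)\,ds .
\end{equation}
Here $L_\tau u$ is obtained by extending $u$ by zero, applying $L$ and restricting to $[\tau,T]$. We always denote by $y$ the function equal to $\xi$ on $(0,\tau)$ and to $w$ on $[\tau,T]$.

\begin{problem}\label{pb}
Given $\tau\in[0,T)$ and $X\in Y_\tau$, minimize over $u\in L^2(\tau,T;U)$ the functional
\[
J_\tau(u,X)=\int_\tau^T\big(\ip{Qw(t)}{w(t)}+|u(t)|^2\big)\,dt .
\]
\end{problem}

\subsection{Main results}

The Riccati system of \cite{ab1} reads, for $x,y\in\cD$,
\begin{equation}\label{e:DRE}
\left\{
\begin{aligned}
&\tfrac{d}{dt}\ip{P_0(t)x}{y}+\ip{P_0(t)x}{Ay}+\ip{Ax}{P_0(t)y}+\ip{Qx}{y}\\
&\qquad+\ip{P_1(t,t)x}{y}+\ip{x}{P_1(t,t)y}-\ip{B^*P_0(t)x}{B^*P_0(t)y}=0,\\[1mm]
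&\partial_t\ip{P_1(t,s)x}{y}+\ip{P_1(t,s)x}{Ay}+\ip{K(t-s)x}{P_0(t)y}\\
&\qquad+\ip{P_2(t,s,t)x}{y}-\ip{B^*P_1(t,s)x}{B^*P_0(t)y}=0,\\[1mm]
&\partial_t\ip{P_2(t,s,q)x}{y}+\ip{P_1(t,s)x}{K(t-q)y}+\ip{K(t-s)x}{P_1(t,q)y}\\
&\qquad-\ip{B^*P_1(t,s)x}{B^*P_1(t,q)y}=0,\\[1mm]
&P_0(T)=0,\qquad P_1(T,s)=0,\qquad P_2(T,s,q)=0 .
\end{aligned}\right.
\end{equation}

\begin{definition}\label{d:class}
The class $\cP$ consists of the triples $P_0(t),P_1(t,s),P_2(t,s,q)\in\cL(H)$, with $t\in[0,T]$ and $s,q\in[0,t)$, which have the following properties.
\begin{enumerate}
\item[(a)] $P_0(t)^*=P_0(t)$, $P_2(t,s,q)^*=P_2(t,q,s)$, and
\[
\|P_0(t)\|\le C,\quad\|P_1(t,s)\|\le Cm(t-s),\quad\|P_2(t,s,q)\|\le Cm(t-s)m(t-q).
\]
\item[(b)] For $x,y\in\cD$ the three functions $\ip{P_ix}{y}$ are continuous and extend continuously to $0\le s,q\le t\le T$, with
\[
|\ip{P_1(t,s)x}{y}|\le C|x|_\cD|y|,\qquad|\ip{P_2(t,s,q)x}{y}|\le C|x|_\cD|y|_\cD .
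\]
\item[(c)] $B^*P_0(t)$ and $B^*P_1(t,s)$ are defined on all of $H$, and
\[
\sup_n\|B_n^*P_0(t)\|\le C,\qquad\sup_n\|B_n^*P_1(t,s)\|\le Cm(t-s).
\]
\end{enumerate}
Such a triple \emph{solves} \eqref{e:DRE} if the final conditions hold and, for all $s,q$ and all $x,y\in\cD$, the functions $\ip{P_ix}{y}$ are locally absolutely continuous in $t$ on $(0,T)$, $(s,T)$ and $(s\vee q,T)$ respectively, and satisfy the equations for a.e.\ $t$. The diagonal terms are given by the extensions in (b).
\end{definition}

The words ``for a.e.\ $t$'' are needed already for scalar $K\in L^2$, since $K(t-s)$ occurs in the equations.

\begin{theorem}\label{t:main}
Assume H1--H4 and let $\tau\in[0,T)$.
\begin{enumerate}
\item[\bf S1.] For every $X=(x,\xi)\in Y_\tau$, Problem~\ref{pb} has a unique optimal pair $(\hat u,\hat w)$. Both functions are continuous on $[\tau,T]$, and $\|\hat u\|_\infty+\|\hat w\|_\infty\le C|X|_{Y_\tau}$ with $C$ independent of $\tau$.
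\item[\bf S2.] The maps $\Phi(t,\tau)X=(\hat w(t),\hat y|_{(0,t)})$ belong to $\cL(Y_\tau,Y_t)$. They satisfy $\Phi(\tau,\tau)=I$ and $\Phi(t,\tau)=\Phi(t,\tau_1)\Phi(\tau_1,\tau)$ for $\tau\le\tau_1\le t\le T$.
\item[\bf S3.] The triple defined by \eqref{e:P} belongs to $\cP$, and
\begin{equation}\label{e:value}
\begin{split}
J_\tau(\hat u,X)=\ip{P(\tau)X}{X}:={}&\ip{P_0(\tau)x}{x}+2\re\int_0^\tau\ip{P_1(\tau,s)\xi(s)}{x}\,ds\\
&+\int_0^\tau\!\!\int_0^\tau\ip{P_2(\tau,s,q)\xi(s)}{\xi(q)}\,ds\,dq .
\end{split}
\end{equation}
In particular $P(\tau)$ is bounded, self-adjoint and nonnegative on $Y_\tau$.
\item[\bf S4.] For every $t\in[\tau,T]$,
\begin{equation}\label{e:feedback}
\hat u(t)=-B^*P_0(t)\hat w(t)-\int_0^tB^*P_1(t,s)\hat y(s)\,ds .
\end{equation}
\item[\bf S5.] The triple $(P_0,P_1,P_2)$ solves \eqref{e:DRE}.
\end{enumerate}
\end{theorem}

The next theorem does not use H4, and it imposes no sign on the solution.

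\begin{theorem}[Uniqueness and synthesis]\label{t:unique}
Assume H1--H3 and let $(P_0,P_1,P_2)\in\cP$ solve \eqref{e:DRE}. For each $\tau\in[0,T)$ and $X\in Y_\tau$, exactly one control in $L^2(\tau,T;U)$ satisfies \eqref{e:feedback} almost everywhere along its own trajectory. This control is essentially bounded and optimal, and \eqref{e:value} holds. Consequently \eqref{e:DRE} has at most one solution in $\cP$.
\end{theorem}

We turn to the equation
\begin{equation}\label{e:visco}
v''+\Lambda^2(v-g*v)=\Lambda bu .
\end{equation}

\begin{assumptions}\label{a:visco}
The operator $\Lambda\ge c_0>0$ is self-adjoint in a separable Hilbert space $H_0$. The kernel $g\not\equiv0$ is completely monotone and integrable near $0$. The operator $b\in\cL(U,[\cD(\Lambda)]')$ is admissible, in the sense that
\begin{equation}\label{e:adm}
\sup_{k\in\mathbb N_0}\|\one_{[k,k+1)}(\Lambda)\,b\|_{\cL(U,H_0)}<\infty .
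\end{equation}
\end{assumptions}

Condition \eqref{e:adm} follows from the usual admissibility estimate $|\int_0^1e^{it\Lambda}bu(t)\,dt|\le C\|u\|_2$ on taking $u(t)=e^{-ikt}u_0$.

Let $e_1,e_2$ be the standard basis of $\mathbb C^2$. In the unknown $w=(v,\Lambda^{-1}v')$, equation \eqref{e:visco} takes the form \eqref{e:model} with
\begin{equation}\label{e:ABK}
H=H_0\times H_0,\quad A=\begin{pmatrix}0&\Lambda\\-\Lambda&0\end{pmatrix},\quad K(t)=g(t)\begin{pmatrix}0&0\\ \Lambda&0\end{pmatrix},\quad B=\begin{pmatrix}0\\ b\end{pmatrix}.
\end{equation}
By Bernstein's theorem, $g(t)=\int_{[0,\infty)}e^{-\vartheta t}\nu(d\vartheta)$ for a positive measure $\nu$, and $\int(1+\vartheta)^{-1}\nu(d\vartheta)<\infty$. The \emph{attenuation rate} is the positive nondecreasing function
\begin{equation}\label{e:d}
d(\lambda)=\int\frac{\lambda^2}{\lambda^2+\vartheta^2}\,\nu(d\vartheta)\asymp\lambda^2\int_0^{1/\lambda}t\,g(t)\,dt .
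\end{equation}
The comparison holds because $\int_0^{1/\lambda}te^{-\vartheta t}dt\asymp(\lambda^2+\vartheta^2)^{-1}$.

\begin{theorem}[The exact criterion]\label{t:visco}
Under Assumptions~\ref{a:visco}, the system \eqref{e:ABK} satisfies H1--H3 with $m=1+g$. For $Q=I$ the following are equivalent:
\begin{enumerate}
\item[(a)] $d(\Lambda)^{-1}b\in\cL(U,H_0)$;
\item[(b)] H4 holds with $p=5$;
\item[(c)] the statements S1--S5 hold;
\item[(d)] the system \eqref{e:DRE} has a solution in $\cP$;
\item[(e)] for $\tau=0$ and each $x\in H$, the optimal control is essentially bounded on some right neighbourhood of $0$.
\end{enumerate}
If (a) fails, then for each $\tau<T$ there is a residual set of $x\in H$ such that the optimal control for $X=(x,0)$ is essentially unbounded on every interval $(\tau,\tau')$.

If $d(\lambda)\ge c\lambda^\alpha$ for large $\lambda$, with $\alpha>1/2$, then S1--S5 hold for every bounded $Q=Q^*\ge0$.
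\end{theorem}

The main application is a model of sound in a relaxing medium, in which $v$ is the condensation and the pressure $v-g*v$ is prescribed on the boundary. Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain, let $\Gamma_0$ be a nonempty open subset of $\partial\Omega$, and let $U=L^2(\Gamma_0)$. Consider
\begin{equation}\label{e:wave}
\begin{gathered}
v_{tt}=\Delta(v-g*v)\ \text{ in }\Omega,\qquad v-g*v=\one_{\Gamma_0}u\ \text{ on }\partial\Omega,\\
J_\tau=\int_\tau^T\big(|v|^2_{L^2(\Omega)}+|v_t|^2_{H^{-1}(\Omega)}+|u|^2_{L^2(\Gamma_0)}\big)\,dt .
\end{gathered}
\end{equation}
This is \eqref{e:visco} with $Q=I$, where $-\Lambda^2$ is the Dirichlet Laplacian in $H_0=L^2(\Omega)$, $b=\Lambda D$, and $D$ is the harmonic extension.

\begin{corollary}\label{c:wave}
Let $g$ be as in Assumptions~\ref{a:visco}. For problem \eqref{e:wave}, the properties (a)--(e) hold if and only if
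\begin{equation}\label{e:threshold}
\int_1^\infty\frac{d\lambda}{d(\lambda)^2}<\infty .
\end{equation}
If $g(t)\asymp t^{-\alpha}$ near $0$, with $0\le\alpha<1$, this means $\alpha>1/2$. If $g(t)\asymp t^{-1/2}\log^\beta(1/t)$ near $0$, it means $\beta>1/2$.
\end{corollary}

\begin{remarks}
(i) No square integrable kernel satisfies \eqref{e:threshold}. If $g\in L^2(0,1)$, then \eqref{e:d} and Hardy's inequality give $\int_1^\infty d^2\lambda^{-2}d\lambda<\infty$. Together with \eqref{e:threshold} and the Cauchy--Schwarz inequality, this would make $\int_1^\infty\lambda^{-1}d\lambda$ finite. So for \eqref{e:wave} one must leave the $L^2$ kernels of \cite{ab1,ab3}.

(ii) The threshold depends on the actuator. For a hinged beam on $(0,\pi)$ with a point force at an interior point $x_0$, one has $\Lambda=-\partial_x^2$ and $b=\delta_{x_0}$, and $\Lambda^{-1}v$ is the displacement. Condition (a) becomes $\sum_n\sin^2(nx_0)\,d(n^2)^{-2}<\infty$. For $g\asymp t^{-\alpha}$ this is $\alpha>1/4$.

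(iii) Memory of the input, the subject of \cite{ab2,ab3}, is not treated here. It would arise in \eqref{e:wave} if $v$, rather than the pressure, were prescribed on the boundary.
\end{remarks}

\subsection{Notation}
We write $|\cdot|$ for norms of vectors and matrices, $\|\cdot\|_r$ for $L^r$ norms in time, and $*$ for convolution on the half-line. Scalar products are linear in the first argument. The positive constants $c,C$ may depend on $T$ and on the operators, but not on $t,s,q,\tau,n,\lambda,\eps$. The relation $f\asymp h$ means $cf\le h\le Cf$.

\subsection{Plan of the paper}
Section~\ref{s:prelim} collects properties of mild solutions. Sections~\ref{s:pair}--\ref{s:riccati} prove Theorem~\ref{t:main}. The central step is Lemma~\ref{l:key}, which lets us differentiate the optimal cost without differentiating the optimal control. Theorem~\ref{t:unique} is proved in Section~\ref{s:unique}, and the results on viscoelasticity in Section~\ref{s:visco}. The Appendix contains the proofs of Proposition~\ref{p:classes} and of three lemmas on the viscoelastic resolvent.

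\section{Preliminaries. Regular solutions and the transition property}\label{s:prelim}

In this section we assume H1--H3. By density, $M(t,s,\tau)$ is strongly continuous on $H$ for $s<\tau\le t$. The Cauchy--Schwarz inequality gives $\int_0^\tau m(\tau-s)|\xi(s)|\,ds\le C|X|_{Y_\tau}$. Hence $E_\tau$ is bounded from $Y_\tau$ to $C([\tau,T];H)$, uniformly in $\tau$.

The uniform boundedness principle shows that $L$ is bounded between the $L^2$ spaces. It is causal, as each $L^n$ is, and
\begin{equation}\label{e:causal}
|L_\tau u(t)|\le C\|u\|_{L^p(\tau,t;U)} .
\end{equation}
By causality, $L_\tau^*h$ and $L_t^*(h|_{[t,T]})$ agree on $[t,T]$. We shall usually omit such restriction signs.

For $X=(x,\xi)\in Y_\tau$ and $f\in L^2(\tau,T;H)$ put
\begin{equation}\label{e:forced}
w(t)=E_\tau X(t)+\int_\tau^tF(t-s)f(s)\,ds .
\end{equation}
Call $(X,f)$ \emph{regular} if $x\in\cD$, $\xi\in C([0,\tau];\cD)$, and
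\[
\varphi:=f+\int_0^\tau K(\cdot-s)\xi(s)\,ds\in C([\tau,T];\cD).
\]
The integral is a bounded $H$-valued function. Choosing first $X$ and then $\varphi$, we see that regular pairs are dense in $Y_\tau\times L^2(\tau,T;H)$. For a regular pair, Fubini's theorem gives $w(t)=F(t-\tau)x+\int_\tau^tF(t-s)\varphi(s)\,ds$. By the first identity in H1, $w\in C([\tau,T];\cD)\cap C^1([\tau,T];H)$ and
\begin{equation}\label{e:strict}
w'(t)=Aw(t)+\int_0^tK(t-s)y(s)\,ds+f(t).
\end{equation}

\begin{proposition}\label{p:flow}
Let $u\in L^p(\tau,T;U)$, let $w$ be given by \eqref{e:mild}, and put $X(t)=(w(t),y|_{(0,t)})$. Then $|X(t)|_{Y_t}\le C(|X|_{Y_\tau}+\|w\|_\infty)$, and $w=E_tX(t)+L_tu$ on $[t,T]$.
\end{proposition}

\begin{proof}
The bound holds because $m$ is nonincreasing and integrable. Consider first \eqref{e:forced} with regular data. Differentiate $s\mapsto F(r-s)w(s)$, using \eqref{e:strict} and the second identity in H1, and integrate over $[t,r]$. The two double integrals containing $w|_{[t,r]}$ cancel by Fubini's theorem. What remains is
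\[
w(r)=E_tX(t)(r)+\int_t^rF(r-s)f(s)\,ds .
\]
By density this holds for all $(X,f)$. Take $f=B_nu$ and use the uniform convergence in H3.
\end{proof}

\section{The optimal pair. Statements S1.\ and S2.\ of Theorem~\ref{t:main}}\label{s:pair}

In Sections~\ref{s:pair}--\ref{s:riccati} we assume H1--H4. Put $N_\tau=L_\tau^*QL_\tau\ge0$ and define, on $L^2(\tau,T;H)$,
\[
\Psi_\tau=-(I+N_\tau)^{-1}L_\tau^*Q,\qquad Z_\tau=I+L_\tau\Psi_\tau,\qquad W_\tau=QZ_\tau .
\]
For given $h$, the coercive functional $u\mapsto\ip{Q(h+L_\tau u)}{h+L_\tau u}+\|u\|_2^2$ has the unique minimizer $\Psi_\tau h$. It is characterized by
\begin{equation}\label{e:opt}
u=-L_\tau^*Q(h+L_\tau u),
\end{equation}
and the minimum is $\ip{W_\tau h}{h}$. The operator $W_\tau$ is self-adjoint, and $0\le W_\tau\le Q$.

\begin{lemma}\label{l:cont}
If $h\in\cX_\tau$, then $\Psi_\tau h$ is continuous, $Z_\tau h\in\cX_\tau$, and
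\[
\|\Psi_\tau h\|_\infty+\|Z_\tau h\|_{\cX_\tau}\le C\|h\|_{\cX_\tau}.
\]
Moreover $(I+N_\tau)^{-1}$ is bounded on $C([\tau,T];U)$, uniformly in $\tau$.
\end{lemma}

\begin{proof}
On $[\tau,T]$ we have $B_n^*\zeta_h=(L^n)^*Qh$, which tends weakly in $L^2$ to $L_\tau^*Qh$. Hence
\begin{equation}\label{e:trace}
L_\tau^*Qh=B^*\zeta_h\in C([\tau,T];U),\qquad\|L_\tau^*Qh\|_\infty\le\|h\|_{\cX_\tau}.
\end{equation}
By H4, $N_\tau$ therefore maps $L^p$ into continuous functions, with
\begin{equation}\label{e:N}
\|N_\tau u\|_\infty\le C\|u\|_p\le\tfrac12\|u\|_\infty+C\|u\|_2 .
\end{equation}
The second inequality follows by interpolation, since $2\le p<\infty$. For $\theta\in[0,1]$, positivity gives $\|u\|_2\le\|(I+\theta N_\tau)u\|_2$. Thus $\|u\|_\infty\le C\|(I+\theta N_\tau)u\|_\infty$ for continuous $u$, uniformly in $\theta$ and $\tau$. By the method of continuity, $I+N_\tau$ is invertible on $C([\tau,T];U)$ with a uniform bound. The other claims follow from \eqref{e:trace} and H4.
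\end{proof}

\begin{proof}[Proof of S1.\ and S2]
By H4 and dominated convergence in the variable $s$ of \eqref{e:mild}, we have $E_\tau X\in\cX_\tau$, with norm at most $C|X|_{Y_\tau}$. The optimal pair is $(\Psi_\tau E_\tau X,Z_\tau E_\tau X)$, so Lemma~\ref{l:cont} gives S1.

By Proposition~\ref{p:flow}, $\Phi(t,\tau)$ is bounded and $\hat w=E_t\Phi(t,\tau)X+L_t\hat u$ on $[t,T]$. On the same interval $\hat u=-L_t^*Q\hat w$. By \eqref{e:opt}, the restriction of $(\hat u,\hat w)$ to $[t,T]$ is the optimal pair for $\Phi(t,\tau)X$. This proves S2.
\end{proof}

\section{The cost operators and the gain. Statements S3.\ and S4.\ of Theorem~\ref{t:main}}\label{s:gain}

For $x,y\in H$ and $s,q<t$ define
\begin{equation}\label{e:P}
\begin{aligned}
\ip{P_0(t)x}{y}&=\ip{W_tF(\cdot-t)x}{F(\cdot-t)y},\\
\ip{P_1(t,s)x}{y}&=\ip{W_tM(\cdot,s,t)x}{F(\cdot-t)y},\\
\ip{P_2(t,s,q)x}{y}&=\ip{W_tM(\cdot,s,t)x}{M(\cdot,q,t)y}.
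\end{aligned}
\end{equation}
The scalar products on the right are those of $L^2(t,T;H)$, so all three operators vanish for $t=T$.

\begin{proof}[Proof of S3]
Expanding $\ip{W_\tau E_\tau X}{E_\tau X}$ gives \eqref{e:value}. Property (a) of Definition~\ref{d:class} follows from H2 and $0\le W_t\le Q$.

Let $\one_t$ be multiplication by $\one_{[t,T]}$. Through restriction and extension by zero, $W_t$ acts on $L^2(0,T;H)$ as
\[
\one_t\big[Q-QL\one_t(I+\one_tN_0\one_t)^{-1}\one_tL^*Q\big]\one_t .
\]
The inverse has norm at most one, and $\one_t$ is strongly continuous in $t$. Hence
\begin{equation}\label{e:Wcont}
t\mapsto W_t\ \text{ is strongly continuous on }L^2(0,T;H).
\end{equation}
For $x\in\cD$ we have $|M(r,s,t)x|\le C|x|_\cD$. By continuity of translations in $L^1$, the function $\one_tM(\cdot,s,t)x\in L^2(0,T;H)$ depends continuously on $(t,s)$ for $s\le t$. The function $\one_tF(\cdot-t)x$ is continuous in $t$ as well. This gives (b), and the extensions are still given by \eqref{e:P}.

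For $h=F(\cdot-t)x$, formula \eqref{e:P} says that $P_0(t)x=\zeta_{Z_th}(t)$. For $h=M(\cdot,s,t)x$ it says that $P_1(t,s)x=\zeta_{Z_th}(t)$. Lemma~\ref{l:cont} and H4 now give (c).
\end{proof}

\begin{proof}[Proof of S4]
The last two identities, together with \eqref{e:trace} and \eqref{e:opt}, yield
\begin{equation}\label{e:gain}
B^*P_0(t)x=-[\Psi_tF(\cdot-t)x](t),\qquad B^*P_1(t,s)x=-[\Psi_tM(\cdot,s,t)x](t).
\end{equation}
In the same way, by S2,
\[
P_0(t)\hat w(t)+\int_0^tP_1(t,s)\hat y(s)\,ds=\zeta_{Z_tE_t\Phi(t,\tau)X}(t)=\zeta_{\hat w}(t).
\]
Apply $B_n^*$ and let $n\to\infty$. On the left we use (c) and dominated convergence. The right-hand side tends to $(L_\tau^*Q\hat w)(t)=-\hat u(t)$.
\end{proof}

\section{The Riccati system. Statement S5.\ of Theorem~\ref{t:main}}\label{s:riccati}

We first move the initial time while keeping the free trajectory fixed.

\begin{lemma}[Key Lemma]\label{l:key}
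For $h,\tilde h\in\cX_\tau$, the function $t\mapsto\ip{W_th}{\tilde h}$ is of class $C^1$ on $[\tau,T)$, and
\[
-\frac{d}{dt}\ip{W_th}{\tilde h}=\ip{Qh(t)}{\tilde h(t)}-\ip{(\Psi_th)(t)}{(\Psi_t\tilde h)(t)} .
\]
\end{lemma}

\begin{proof}
By polarization we may take $\tilde h=h$. Let $f=L_\tau^*Qh$, and let $u_t$ be $\Psi_th$ extended by zero to $[\tau,T]$. Then
\[
\ip{W_th}{h}=\int_t^T\ip{Qh}{h}\,dr-\omega(t),\qquad\omega(t)=-\ip{u_t}{f}\in\mathbb R .
\]
The function $v_t=-f-N_\tau u_t$ is continuous on $[\tau,T]$ and equals $u_t$ on $[t,T]$. For $t<t'$, the symmetry of $N_\tau$ gives
\begin{equation}\label{e:increment}
\omega(t)-\omega(t')=\ip{u_t}{v_{t'}}-\ip{v_t}{u_{t'}}=\int_t^{t'}\ip{v_t(r)}{v_{t'}(r)}\,dr .
\end{equation}

Write $u_t-u_{t'}=e+\tilde e$, where $e=\one_{[t,t')}u_t$ and $\tilde e$ is supported in $[t',T]$. On $[t',T]$ we have $(I+N_{t'})\tilde e=-N_\tau e$. By Lemma~\ref{l:cont} and \eqref{e:N}, $\|\tilde e\|_\infty\le C\|e\|_p$. Therefore
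\[
\|v_t-v_{t'}\|_\infty=\|N_\tau(e+\tilde e)\|_\infty\le C(t'-t)^{1/p}\|h\|_{\cX_\tau}.
\]
So $v_t(r)$ is jointly continuous, and \eqref{e:increment} gives $\omega'(t)=-|v_t(t)|^2=-|(\Psi_th)(t)|^2$.
\end{proof}

\begin{proof}[Proof of S5]
For $x\in\cD$ consider the following two families of functions on $[t,T]$:
\begin{align*}
h_t&=F(\cdot-t)x,& k_t&=F(\cdot-t)Ax+M(\cdot,t,t)x; \tag{I}\\
h_t&=M(\cdot,s,t)x,& k_t&=F(\cdot-t)K(t-s)x\qquad(t>s). \tag{II}
\end{align*}
By H1 and the definition of $M$, in both cases
\[
h_t(r)-h_{t'}(r)=\int_t^{t'}k_\rho(r)\,d\rho\qquad(t\le t'\le r).
\]
Hence $\one_{t'}(h_t-h_{t'})/(t'-t)\to k_t$ in $L^2(t,T;H)$ as $t'\downarrow t$. This holds for every $t$ in case (I), and at the Lebesgue points of $K(\cdot-s)x$ in case (II).

Let $(\tilde h_t,\tilde k_t)$ be a second family of either type, built from $y\in\cD$ and $q$. Put $\psi(t)=\ip{W_th_t}{\tilde h_t}$. Then
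\[
\psi(t)-\psi(t')=\ip{(W_t-W_{t'})h_t}{\tilde h_t}+\ip{W_{t'}(h_t-h_{t'})}{\tilde h_t}+\ip{W_{t'}h_{t'}}{\tilde h_t-\tilde h_{t'}} .
\]
By Lemmas~\ref{l:key} and \ref{l:cont}, the first term is bounded by $C(t'-t)\|h_t\|_{\cX_t}\|\tilde h_t\|_{\cX_t}$. These norms are locally bounded in $t$, by H4. The other two terms are bounded by the integral over $[t,t']$ of a fixed integrable function. So $\psi$ is locally absolutely continuous.

Divide by $t'-t$ and let $t'\downarrow t$. By Lemma~\ref{l:key} and \eqref{e:Wcont}, for a.e.\ $t$,
\[
-\psi'(t)=\ip{Qh_t(t)}{\tilde h_t(t)}-\ip{(\Psi_th_t)(t)}{(\Psi_t\tilde h_t)(t)}+\ip{W_tk_t}{\tilde h_t}+\ip{W_th_t}{\tilde k_t}.
\]
We have $h_t(t)=x$ in case (I) and $h_t(t)=0$ in case (II). By \eqref{e:gain}, the second term is the quadratic term of \eqref{e:DRE}. By \eqref{e:P}, the sum of the last two terms is
\begin{align*}
\text{(I, I):}\quad&\ip{Ax}{P_0(t)y}+\ip{P_1(t,t)x}{y}+\ip{P_0(t)x}{Ay}+\ip{x}{P_1(t,t)y},\\
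\text{(II, I):}\quad&\ip{K(t-s)x}{P_0(t)y}+\ip{P_1(t,s)x}{Ay}+\ip{P_2(t,s,t)x}{y},\\
\text{(II, II):}\quad&\ip{K(t-s)x}{P_1(t,q)y}+\ip{P_1(t,s)x}{K(t-q)y}.
\end{align*}
These three choices give the three equations of \eqref{e:DRE}.
\end{proof}

\section{Proof of Theorem~\ref{t:unique}}\label{s:unique}

\noindent\textbf{1. (An identity for two trajectories.)}
Write the equations \eqref{e:DRE} as $\partial_t\ip{P_ix}{y}+\cR_i[x,y]=0$, and let $m_1=m+\|K\|_{\cL(\cD,H)}\in L^1(0,T)$. As forms on $\cD\times\cD$, the terms $\cR_0(t)$, $\cR_1(t,s)$ and $\cR_2(t,s,q)$ are bounded by $C$, $Cm_1(t-s)$ and $Cm_1(t-s)m_1(t-q)$ respectively. By Definition~\ref{d:class}(b), the equations can therefore be integrated up to both endpoints; for the third one this is true for a.e.\ $(s,q)$.

Let $(X,f)$ and $(\tilde X,\tilde f)$ be regular pairs, with solutions $w$ and $\tilde w$. The product rule, in integrated form, applies to $\ip{P_0(t)w(t)}{\tilde w(t)}$ and, for fixed $s$, to $\ip{P_1(t,s)y(s)}{\tilde w(t)}$. Indeed, it is clear when the factors depending on $t$ are polynomials with coefficients in $\cD$, and the Bernstein polynomials of $w$ and $\tilde w$ converge both in $C([\tau,T];\cD)$ and in $C^1([\tau,T];H)$.

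The first equation thus gives
\begin{equation}\label{e:v0}
\ip{P_0(\tau)x}{\tilde x}=\int_\tau^T\big\{\cR_0[w,\tilde w]-\ip{w'}{P_0\tilde w}-\ip{P_0w}{\tilde w'}\big\}\,dt .
\end{equation}
Integrate the second equation over $t\in[s\vee\tau,T]$ and then over $s\in(0,T)$. This gives
\begin{multline}\label{e:v1}
\int_0^\tau\ip{P_1(\tau,s)\xi(s)}{\tilde x}\,ds+\int_\tau^T\ip{P_1(t,t)w(t)}{\tilde w(t)}\,dt\\
=\int_\tau^T\!\!\int_0^t\big\{\cR_1(t,s)[y(s),\tilde w(t)]-\ip{P_1(t,s)y(s)}{\tilde w'(t)}\big\}\,ds\,dt .
\end{multline}
Integrate the third equation over $t\in[s\vee q\vee\tau,T]$ and then over $(s,q)\in(0,T)^2$. This gives
\begin{multline}\label{e:v2}
\int_0^\tau\!\!\int_0^\tau\ip{P_2(\tau,s,q)\xi(s)}{\tilde\xi(q)}\,ds\,dq\\
+\int_\tau^T\!\!\int_0^t\big\{\ip{P_2(t,s,t)y(s)}{\tilde w(t)}+\ip{P_2(t,t,s)w(t)}{\tilde y(s)}\big\}\,ds\,dt\\
=\int_\tau^T\!\!\int_0^t\!\!\int_0^t\cR_2(t,s,q)[y(s),\tilde y(q)]\,ds\,dq\,dt .
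\end{multline}

Add \eqref{e:v0}, \eqref{e:v1}, \eqref{e:v2} and the complex conjugate of \eqref{e:v1} with the two trajectories exchanged. All diagonal terms cancel. Put
\begin{align*}
\pi(t)&=P_0(t)w(t)+\int_0^tP_1(t,s)y(s)\,ds,\\
\eta(t)&=B^*P_0(t)w(t)+\int_0^tB^*P_1(t,s)y(s)\,ds .
\end{align*}
The terms containing $A$, $K$ or a time derivative add up to
\[
\Big\langle\pi,\ A\tilde w+\int_0^tK(t-s)\tilde y(s)\,ds-\tilde w'\Big\rangle
\]
plus the symmetric expression. By \eqref{e:strict} we obtain
\begin{equation}\label{e:bilinear}
\ip{P(\tau)X}{\tilde X}=\int_\tau^T\big\{\ip{Qw}{\tilde w}-\ip{\eta}{\tilde\eta}-\ip{\pi}{\tilde f}-\ip{f}{\tilde\pi}\big\}\,dt .
\end{equation}

For any $X\in Y_\tau$ and $w\in L^2(\tau,T;H)$, Definition~\ref{d:class} gives
\begin{equation}\label{e:major}
|\pi(t)|+|\eta(t)|+\sup_n|B_n^*\pi(t)|\le C\Big(|X|_{Y_\tau}+|w(t)|+\int_\tau^tm(t-s)|w(s)|\,ds\Big).
\end{equation}
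Thus $\pi$ and $\eta$ depend continuously in $L^2$ on $(X,w)$, and $B_n^*\pi\to\eta$ in $L^2$ by dominated convergence. In particular \eqref{e:bilinear} extends by density to all pairs $(X,f)$ and $(\tilde X,\tilde f)$.

\smallskip\noindent\textbf{2. (Completion of the square.)}
Let $u\in L^2(\tau,T;U)$. Take $\tilde X=X$, $f=B_nu$ and $\tilde f=B_ju$ in \eqref{e:bilinear}. With the obvious notation and scalar products in $L^2$,
\[
\ip{P(\tau)X}{X}=\ip{Qw_n}{w_j}-\ip{\eta_n}{\eta_j}-\ip{B_j^*\pi_n}{u}-\ip{u}{B_n^*\pi_j}.
\]
By H3, $w_n$ tends in $L^2$ to the mild solution $w$. Hence $\pi_n\to\pi$ and $\eta_n\to\eta$. Let $n\to\infty$ with $j$ fixed. The last two scalar products tend to $\ip{B_j^*\pi}{u}$ and $\ip{u}{\eta_j}$. Now let $j\to\infty$. The result is
\begin{equation}\label{e:square}
J_\tau(u,X)=\ip{P(\tau)X}{X}+\|u+\eta\|_2^2 .
\end{equation}

\smallskip\noindent\textbf{3. (The closed loop.)}
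Write $\eta=\eta^0+Vu$, where $\eta^0$ corresponds to $u=0$. By \eqref{e:major} and \eqref{e:causal}, $\eta^0$ is bounded and $|Vu(t)|\le C\|u\|_{L^p(\tau,t;U)}$. Iteration gives $\|V^j\|_{\cL(L^p)}\le C^j(T^j/j!)^{1/p}$. So the equation $u+Vu=-\eta^0$ has a solution in $L^p$, and this solution is essentially bounded.

By \eqref{e:square}, the minimum of $J_\tau(\cdot,X)$ is $\ip{P(\tau)X}{X}$, and a control is optimal exactly when $u+\eta=0$. Since the optimal control is unique, so is the closed-loop control.

Finally, two solutions of \eqref{e:DRE} in $\cP$ define the same quadratic form on each $Y_\tau$. Polarize, test with histories $\one_Gx$, where $G$ is an interval and $x\in\cD$, and use the continuity in Definition~\ref{d:class}(b). It follows that the two triples coincide. \qed

\section{Viscoelastic equations. Proofs of Theorem~\ref{t:visco} and Corollary~\ref{c:wave}}\label{s:visco}

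Throughout this section Assumptions~\ref{a:visco} are in force. From \eqref{e:adm},
\begin{equation}\label{e:half}
\Lambda^{-\theta}B\in\cL(U,H)\qquad\text{for every }\theta>1/2 .
\end{equation}

\subsection{The resolvent}
For $\lambda\ge c_0$ let $F_\lambda(t)$ be the $2\times2$ resolvent matrix of \eqref{e:ABK} with the number $\lambda$ in place of $\Lambda$. Its Laplace transform is
\begin{equation}\label{e:laplace}
\widehat F_\lambda(s)=\frac1{\Delta(s)}\begin{pmatrix}s&\lambda\\-\lambda(1-\hat g(s))&s\end{pmatrix},\qquad\Delta(s)=s^2+\lambda^2(1-\hat g(s)),
\end{equation}
and it satisfies both identities of H1.

We also need its response to short pulses. For $0<\eps\le1$ put
\[
\phi_\eps(t)=\eps^{-1}e^{-t/\eps},\qquad F_\lambda^\eps=\phi_\eps*F_\lambda,\qquad\chi_\eps(\lambda)=(1+\eps\lambda)^{-1},
\]
and let $F^0_\lambda=F_\lambda$, $\chi_0=1$. The next three lemmas are proved in the Appendix.

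\begin{lemma}\label{l:split}
There are $\lambda_0>c_0$, matrices $\Pi_\pm(\lambda)$ depending continuously on $\lambda\ge\lambda_0$, and Lipschitz functions $z_+$ and $z_-=\overline{z_+}$ on $[0,\infty)$, with the following properties.
\begin{enumerate}
\item[(i)] $|z_+'|\le2$ and $\im z_+'\ge1/2$ almost everywhere. The function $a=-\re z_\pm$ is positive, and $a\asymp d$ on $[c_0,\infty)$.
\item[(ii)] As $\lambda\to\infty$, one has $z_+/(i\lambda)\to1$, $2a/d\to1$ and
\[
\Pi_\pm\to\Pi_\pm^\infty=\frac12\begin{pmatrix}1&\mp i\\ \pm i&1\end{pmatrix}.
\]
For $\lambda\ge\lambda_0$ and $\eps\in[0,1]$ one has $|z_\pm|\asymp\lambda$ and $|1+\eps z_\pm|\asymp1+\eps\lambda$.
\item[(iii)] Put $\Pi^\eps_\pm=(1+\eps z_\pm)^{-1}\Pi_\pm$ for $\lambda\ge\lambda_0$, and $\Pi_\pm^\eps=0$ otherwise. Write
\[
F^\eps_\lambda=O^\eps_\lambda+R^\eps_\lambda,\qquad O_\lambda^\eps(t)=\sum_\pm e^{tz_\pm}\Pi^\eps_\pm .
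\]
Then for $\lambda\ge c_0$ and $\eps\in[0,1]$, with norms taken on $(0,T)$,
\begin{gather}
|R_\lambda^\eps(t)|\le\frac{C}{1+\lambda t},\qquad\|R_\lambda^\eps\|_2^2\le C\,\frac{\chi_\eps(\lambda)}{\lambda},\label{e:R1}\\
\Big\|t\mapsto\int_t^Te^{(r-t)z_\pm}R^\eps_\lambda(r)\,dr\Big\|_2\le C\lambda^{-3/2}.\label{e:R2}
\end{gather}
\end{enumerate}
\end{lemma}

The matrices $\Pi^\infty_\pm$ are complementary orthogonal projections. We omit the superscript when $\eps=0$, and write $F_\Lambda$, $O_\Lambda$, $R_\Lambda$ for the operators given by the functional calculus.

\begin{lemma}\label{l:carleson}
For $z=z_\pm$, $u\in L^2(0,T;U)$ and $x\in\cD$,
\[
\Big|\int_0^Te^{tz(\Lambda)}Bu(t)\,dt\Big|_H\le C\|u\|_2,\qquad\int_0^T|B^*e^{tz(\Lambda)}x|^2dt\le C|x|^2 .
\]
\end{lemma}

By continuity of translations in $L^2$, it follows that the functions
\begin{equation}\label{e:ypm}
y_\pm(t)=\int_0^te^{(t-s)z_\pm(\Lambda)}Bu(s)\,ds,\qquad\tilde y_\pm(t)=\int_t^Te^{(s-t)\overline{z_\pm}(\Lambda)}Bu(s)\,ds
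\end{equation}
belong to $C([0,T];H)$, with norms at most $C\|u\|_2$.

\begin{lemma}\label{l:gram}
If $x\in H$ has bounded spectral support and $\eps\in[0,1]$, then
\[
\Big\|t\mapsto B^*\!\int_t^TF_\Lambda(r-t)^*F^\eps_\Lambda(r)x\,dr\Big\|_2\le C\big(|(\chi_\eps/d)(\Lambda)x|+|\Lambda^{-3/4}x|\big).
\]
\end{lemma}

\subsection{Verification of H1--H3}
By Lemma~\ref{l:split}, $|F_\lambda(t)|\le C$, and then the equation gives $|F_\lambda'(t)|\le C\lambda$. Dominated convergence in the spectral representation shows that $F=F_\Lambda$ satisfies H1.

Let $G_\lambda(t)=\lambda\int_0^tF_\lambda(r)e_2\,dr$. Applying the second identity of H1 to $e_1$ and integrating, we get $G_\lambda-g*G_\lambda=e_1-F_\lambda e_1$. As $g\in L^1(0,T)$, this Volterra equation gives $|G_\lambda|\le C$. The first column of $M_\lambda(t,s,\tau)$ is
\begin{equation}\label{e:parts}
\int_\tau^tg(r-s)G_\lambda'(t-r)\,dr=g(\tau-s)G_\lambda(t-\tau)+\int_\tau^tg'(r-s)G_\lambda(t-r)\,dr,
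\end{equation}
and the second column is zero. Since $g$ is nonincreasing, $|M_\lambda(t,s,\tau)|\le Cg(\tau-s)$. This proves H2 with $m=1+g$.

The operators $I_n$ commute with scalar functions of $\Lambda$. Hence
\[
L^nu(t)=\sum_\pm\Pi_\pm(\Lambda)I_ny_\pm(t)+\int_0^t\Lambda^{3/4}R_\Lambda(t-s)\,I_n\Lambda^{-3/4}Bu(s)\,ds .
\]
The first sum converges uniformly, because $y_\pm$ has compact range. By \eqref{e:R1}, $\|\Lambda^{3/4}R_\Lambda(t)\|\le Ct^{-3/4}$, and this function belongs to $L^{5/4}(0,T)$. So H3 holds with $p=5$.

Write $L=L^O+L^R$ for the limits of the two terms. Using \eqref{e:half} with $\theta=5/8$, we also find
\begin{equation}\label{e:LR}
\Lambda^{1/8}L^Ru\in C([0,T];H),\qquad\|\Lambda^{1/8}L^Ru\|_\infty\le C\|u\|_5 .
\end{equation}
For each $k$, the operator $\one_{[0,k]}(\Lambda)L$ is convolution with $F_\Lambda(t)\one_{[0,k]}(\Lambda)B$. Thus the mild solution is the usual weak solution of \eqref{e:visco}.

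\subsection{Sufficiency}
Let $Q=I$ and assume (a). Put $\delta(\lambda)=\min\{d(\lambda),\lambda^{3/4}\}$. By (a) and \eqref{e:half}, the operator $\delta(\Lambda)^{-1}B$ is bounded, and
\[
B_n^*\zeta=(\delta(\Lambda)^{-1}B)^*I_n^*\,\delta(\Lambda)\zeta\qquad\text{for }\zeta\in\cD(\delta(\Lambda)).
\]
To prove H4, it therefore suffices to show that $\delta(\Lambda)\zeta_h$ is continuous in $H$, with the required bound, for each of the three kinds of $h$.

Lemma~\ref{l:split} gives $\delta(\lambda)\int_0^T|F_\lambda(t)|\,dt\le C$. The matrices $F_\lambda(r-\tau)$ and $M_\lambda(r,s,\tau)$ are continuous in $r$ and bounded by $C$ and $Cm(\tau-s)$ respectively. The functional calculus and dominated convergence settle the first two kinds.

Let $h=Lu$ with $u\in L^5(0,T;U)$. Then
\[
\zeta_h(t)=\int_t^T\big\{R_\Lambda(r-t)^*Lu(r)+O_\Lambda(r-t)^*L^Ru(r)+O_\Lambda(r-t)^*L^Ou(r)\big\}\,dr .
\]
For the first term we use $\|\delta(\Lambda)R_\Lambda(t)^*\|\le Ct^{-3/4}$. For the second we use \eqref{e:LR} and
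\[
\delta(\lambda)\lambda^{-1/8}|O_\lambda(t)|\le Cd(\lambda)^{7/8}e^{-cd(\lambda)t}\le Ct^{-7/8}.
\]
Both kernels are integrable, so these two terms have the required property. The third term equals $\sum_{i,j=\pm}\Pi_i^*\Pi_j\int_t^Te^{(r-t)\overline{z_i}}y_j(r)\,dr$, with all symbols evaluated at $\Lambda$. On each bounded spectral subspace $y_j'=z_jy_j+Bu$, and therefore
\[
(\overline{z_i}+z_j)\int_t^Te^{(r-t)\overline{z_i}}y_j(r)\,dr=e^{(T-t)\overline{z_i}}y_j(T)-y_j(t)-\tilde y_i(t).
\]
By \eqref{e:ypm}, the right-hand side is continuous in $H$ and bounded by $C\|u\|_2$. Since $|\overline{z_i}+z_j|\ge2a\ge c\delta$, H4 follows. Thus (a) implies (b).

Theorem~\ref{t:main} shows that (b) implies (c). Clearly (c) implies (d), and (d) implies (e) by Theorem~\ref{t:unique}.

For the last assertion of Theorem~\ref{t:visco} we may assume $\alpha<1$. Choose $\theta\in(1/2,\alpha)$. By Lemma~\ref{l:split},
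\[
\lambda^\theta|F_\lambda(t)|\le C\lambda^\theta e^{-c\lambda^\alpha t}+Ct^{-\theta}\le Ct^{-\theta/\alpha}.
\]
Since $F(t)B_n=\Lambda^\theta F(t)\,I_n\,\Lambda^{-\theta}B$, Lemma~\ref{l:singular} in the Appendix gives H3 and H4 for every $Q$.

\subsection{Necessity}
Let $Q=I$ and suppose that (a) fails. We prove the assertion about the residual set, which contradicts (e) and so completes the proof of Theorem~\ref{t:visco}. For zero history, a shift of time reduces the matter to $\tau=0$ with a shorter horizon.

\smallskip\noindent\textbf{1. (Test functionals.)}
By the closed graph theorem there is $u_0\in U$ such that the measure $\mu(G)=|\one_G(\Lambda)bu_0|^2$ satisfies $\int d^{-2}d\mu=\infty$. By \eqref{e:half}, $\int\lambda^{-3/2}d\mu<\infty$. Hence
\[
\beta_\eps:=\|\chi_\eps/d\|_{L^2(\mu)}
\]
is finite for $\eps>0$ and tends to infinity as $\eps\to0$.

Call a family of functions of $\lambda$ \emph{negligible} if it is bounded by $\varrho(\lambda)\chi_\eps(\lambda)/d(\lambda)+C\lambda^{-3/4}$, where $\varrho$ is bounded, independent of $\eps$, and tends to zero at infinity. Splitting the integral at a large fixed $\lambda$, we see that a negligible family has $L^2(\mu)$ norm $o(\beta_\eps)$ as $\eps\to0$.

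Let $S\colon H\to L^2(0,T;H)$ be the map $Sx=F(\cdot)x$, and put
\[
h_\eps=L(\phi_\eps u_0)=F_\Lambda^\eps(\cdot)Bu_0,\qquad x_\eps=S^*h_\eps .
\]
By \eqref{e:opt}, the optimal pair for $x\in H$ satisfies
\[
\hat u=-L^*\hat w=-(I+L^*L)^{-1}L^*Sx,\qquad\hat w=Sx+L\hat u=(I+LL^*)^{-1}Sx .
\]
Consequently the bounded linear functionals $\ell_\eps(x)=-\ip{\hat u}{\phi_\eps u_0}=\ip{\hat w}{h_\eps}$ have the two representations
\begin{equation}\label{e:ell}
\ell_\eps(x)=\ip{x}{x_\eps}+\ip{\hat u}{L^*h_\eps}=\ip{(I+LL^*)^{-1}Sx}{h_\eps}.
\end{equation}
We shall show that $\|\ell_\eps\|\to\infty$.

\smallskip\noindent\textbf{2. (The size of $x_\eps$.)}
We have $x_\eps=\sigma_\eps(\Lambda)bu_0$, where
\[
\sigma_\eps(\lambda)=\int_0^TF_\lambda(t)^*F_\lambda^\eps(t)e_2\,dt .
\]
Insert the splitting of Lemma~\ref{l:split}. By \eqref{e:R1}, the terms containing a remainder are $O(\lambda^{-3/4})$. The products of oscillations with different indices contain $\int_0^Te^{2tz_\pm}dt$ and are $O(\lambda^{-1})$. The products with equal indices contain
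\[
\kappa(\lambda)=\int_0^Te^{-2a(\lambda)t}dt\asymp1/d(\lambda).
\]
Since $\Pi_\pm^*\Pi_\pm-\Pi_\pm\to0$, we conclude that
\begin{equation}\label{e:sigma}
\sigma_\eps-\kappa q_\eps\ \text{ is negligible},\qquad\text{where }q_\eps=(\Pi_+^\eps+\Pi_-^\eps)e_2 .
\end{equation}
The vectors $\Pi_\pm^\infty e_2$ are orthogonal and nonzero. So $|q_\eps|\asymp\chi_\eps$ for large $\lambda$, uniformly in $\eps$. Therefore $|x_\eps|\asymp\beta_\eps$ for small $\eps$.

\smallskip\noindent\textbf{3. (The case $d(\lambda)\to\infty$.)}
The function estimated in Lemma~\ref{l:gram} is $L^*F^\eps_\Lambda(\cdot)x$. Apply the lemma to spectral truncations of $Bu_0$, and, with parameter $0$, to spectral truncations of $x_\eps$. Since $L^*$ is bounded, we may pass to the limit:
\[
\|L^*h_\eps\|_2\le C(\beta_\eps+1),\qquad\|L^*Sx_\eps\|_2\le C\big\|(d^{-1}+\lambda^{-3/4})\sigma_\eps\big\|_{L^2(\mu)}=o(\beta_\eps).
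\]
The last step uses \eqref{e:sigma} and $d\to\infty$. The optimal control for $x_\eps$ has $L^2$ norm at most $\|L^*Sx_\eps\|_2$. The first formula in \eqref{e:ell} now gives
\[
\re\ell_\eps(x_\eps)\ge|x_\eps|^2-o(\beta_\eps^2)\ge c\beta_\eps^2
\]
for small $\eps$.

\smallskip\noindent\textbf{4. (The case of bounded $d$.)}
Now $d$ and $a$ have finite positive limits, so $\kappa(\lambda)\to\kappa_\infty>0$. We claim that
\begin{equation}\label{e:close}
\|Sx_\eps-\kappa_\infty h_\eps\|_2=o(\beta_\eps).
\end{equation}
The left-hand side is the $L^2(\mu)$ norm of $\lambda\mapsto\|F_\lambda\sigma_\eps-\kappa_\infty F_\lambda^\eps e_2\|_2$, and
\[
F_\lambda\sigma_\eps-\kappa_\infty F^\eps_\lambda e_2=F_\lambda(\sigma_\eps-\kappa_\infty q_\eps)+\kappa_\infty\big[(O_\lambda q_\eps-O_\lambda^\eps e_2)+R_\lambda q_\eps-R_\lambda^\eps e_2\big].
\]
Each of the four terms has negligible $L^2(0,T)$ norm. For the first this follows from \eqref{e:sigma}. For the second it follows from $\Pi_\pm^2-\Pi_\pm\to0$ and $\Pi_\pm\Pi_\mp\to0$. By \eqref{e:R1}, the third is bounded by $C\lambda^{-1/2}\chi_\eps$, and the fourth by
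\[
C(\chi_\eps/\lambda)^{1/2}\le C(\lambda^{-1/4}\chi_\eps+\lambda^{-3/4}).
\]
This proves \eqref{e:close}.

We also have $\|h_\eps\|_2\ge|x_\eps|/\|S\|\ge c\beta_\eps$. The second formula in \eqref{e:ell} gives, for small $\eps$,
\[
\re\ell_\eps(x_\eps)\ge\frac{\kappa_\infty}{1+\|L\|^2}\,\|h_\eps\|_2^2-o(\beta_\eps)\|h_\eps\|_2\ge c\beta_\eps^2 .
\]

\smallskip\noindent\textbf{5. (Conclusion.)}
Since $d$ is monotone, one of the two cases occurs. In both, $\|\ell_\eps\|\ge c\beta_\eps\to\infty$. By the Banach--Steinhaus theorem, $\sup_\eps|\ell_\eps(x)|=\infty$ for all $x$ in a residual subset of $H$. On the other hand, if the optimal control for $x$ is essentially bounded on $(0,\tau')$, then
\[
|\ell_\eps(x)|\le|u_0|\big(\|\hat u\|_{L^\infty(0,\tau';U)}+\|\hat u\|_2\|\phi_\eps\|_{L^2(\tau',T)}\big),
\]
which is bounded in $\eps$. Such an $x$ cannot belong to the residual set. \qed

\subsection{Proof of Corollary~\ref{c:wave}}
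For the wave equation without memory and with zero initial data, Dirichlet data in $L^2((0,1)\times\partial\Omega)$ produce $(v,v_t)\in C([0,1];L^2(\Omega)\times H^{-1}(\Omega))$, with continuous dependence \cite{llt}. This is the admissibility estimate for $b=\Lambda D$, so \eqref{e:adm} holds. Since $d$ is nondecreasing,
\[
|d(\Lambda)^{-1}bu_0|^2\le C|u_0|^2\sum_{k\ge0}d(k\vee c_0)^{-2}.
\]
Thus \eqref{e:threshold} implies (a).

Conversely, fix $u_0\in C_c^\infty(\Gamma_0)$, $u_0\ne0$. Put $\psi=Du_0\in C(\overline\Omega)$ and $\mu(G)=|\one_G(\Lambda)\Lambda\psi|^2$. The function $\psi_\lambda=\one_{[0,\lambda]}(\Lambda)\psi$ belongs to $H^1_0(\Omega)$, and by \eqref{e:adm}
\[
|\nabla\psi_\lambda|_{L^2}^2=\mu([0,\lambda]),\qquad|\psi-\psi_\lambda|_{L^2}^2\le C/\lambda .
\]
Let $\Omega_\rho$ be the boundary strip of small width $\rho$. Since $\psi$ is continuous with a nonzero trace, Poincar\'e's inequality in the strip gives
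\[
c\rho^{1/2}\le|\psi|_{L^2(\Omega_\rho)}\le C\rho\,\mu([0,\lambda])^{1/2}+C\lambda^{-1/2}.
\]
Take $\rho=\rho_0/\lambda$ with $\rho_0$ large and fixed. We obtain $\mu([0,\lambda])\ge c\lambda$ for all $\lambda$ beyond some $\lambda_1$. As $d^{-2}$ is nonincreasing, integration over its level sets gives
\[
\int d^{-2}d\mu\ge c\int_{\lambda_1}^\infty d(\lambda)^{-2}d\lambda .
\]
So (a) implies \eqref{e:threshold}.

For the two families of kernels in the statement, \eqref{e:d} gives $d(\lambda)\asymp\lambda^\alpha$ and $d(\lambda)\asymp\lambda^{1/2}\log^\beta\lambda$ for large $\lambda$. \qed

\appendix
\section{Auxiliary results}

\subsection{Singular estimates}

\begin{lemma}\label{l:singular}
Assume H1 and H2. Suppose that $\|F(t)B_n\|\le Ct^{-\gamma}$ with $0\le\gamma<1$, and that $F(t)B_n$ and its adjoint converge strongly for each $t>0$. Then H3 and H4 hold for every $Q$.
\end{lemma}

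\begin{proof}
Choose $p\ge2$ with $p>1/(1-\gamma)$. The operators $L^n$ are uniformly bounded from $L^2$ to $L^2$ and from $L^p$ to $C([0,T];H)$. Strong convergence is uniform on compact sets. So for continuous $u$, dominated convergence in $L^nu(t)=\int_0^tF(r)B_nu(t-r)\,dr$ gives convergence uniformly in $t$. Density then gives H3.

The same argument applies to
\[
B_n^*\zeta_h(t)=\int_0^{T-t}(F(r)B_n)^*Qh(t+r)\,dr .
\]
It shows that $\cX_\tau=C([\tau,T];H)$, with uniformly equivalent norms. Hence H4 follows from H1--H3.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:classes}]
(i) Let $S_0(t)=e^{tA}$. The Neumann series $F=\sum_{j\ge0}(S_0*K)^{*j}*S_0$ converges uniformly on $[0,T]$ and satisfies
\[
F=S_0+F*K*S_0=S_0+S_0*K*F .
\]
Let $x\in\cD$. The first equality shows that $F(\cdot)x$ is of class $C^1$, with derivative $FAx+F*Kx$. By the second, it is a mild solution of $w'=Aw+K*Fx$, whose forcing term is continuous. A $C^1$ mild solution with continuous forcing is a classical solution \cite[Theorem~4.2.4]{pazy}. This gives H1, and H2 is immediate. Finally,
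\[
F(t)B_n=I_ne^{tA}B+\int_0^t(F*K)(t-r)\,I_ne^{rA}B\,dr,
\]
and $F*K$ is bounded. So Lemma~\ref{l:singular} applies.

(ii) We use the construction of Da Prato and Iannelli \cite{di}. Put $k=k_1-k_2$. Its transform $\hat k$ is analytic off $(-\infty,0]$ and tends to zero at infinity in each sector $|\arg s|\le\theta<\pi$. Hence, for some $\theta>\pi/2$ and $r_0>0$, the function $\widehat F(s)=(s-(1+\hat k(s))A)^{-1}$ is analytic for $|\arg(s-r_0)|\le\theta$. There it satisfies
\[
\|(-A)^\beta\widehat F(s)\|\le C|s|^{\beta-1},\qquad\beta\in\{0,\gamma,1\}.
\]
Its inverse Laplace transform $F$ commutes with $A$, and the usual contour estimates give
\[
\|F(t)\|\le C,\qquad\|(-A)^\gamma F(t)\|\le Ct^{-\gamma},\qquad\Big\|A\int_0^tF(r)\,dr\Big\|\le C .
\]
For $x\in\cD$, the identity $s\widehat Fx-x=(1+\hat k)\widehat FAx$ yields $F(t)x=x+\int_0^t(F+k*F)Ax\,dr$. With density and commutation, this gives H1. The integration by parts \eqref{e:parts}, with $k_i$ in place of $g$ and $A\int_0^tF(r)x\,dr$ in place of $G_\lambda$, gives H2. Lemma~\ref{l:singular} applies because $F(t)B_n=I_n(-A)^\gamma F(t)(-A)^{-\gamma}B$.
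\end{proof}

\subsection{The viscoelastic resolvent}

\begin{proof}[Proof of Lemma~\ref{l:split}]
We have $\hat g(s)=\int(s+\vartheta)^{-1}\nu(d\vartheta)$. For $|\arg s|\le3\pi/4$ one has $|s+\vartheta|\ge c(|s|+\vartheta)$. Hence, in this sector,
\[
|\hat g(s)|+|s\hat g'(s)|\le C\hat g(|s|)\to0\qquad\text{as }|s|\to\infty .
\]
Choose $r_0\ge1$ such that $|\hat g|\le1/8$ on $\Sigma=\{s:|\arg(s-r_0)|\le3\pi/4\}$.

\emph{The poles.} For large $\lambda$, the discs $|s\mp i\lambda|<\lambda/4$ lie in $\Sigma$, at distance at least $\lambda/4$ from $\partial\Sigma$. Outside these discs $|s^2+\lambda^2|\ge\lambda^2/4$. So, on the rest of $\Sigma$,
\begin{equation}\label{e:Fhat}
|\Delta(s)|\ge\tfrac12|s^2+\lambda^2|\ge c(|s|+\lambda)^2,\qquad|\widehat F_\lambda(s)|\le\frac{C}{|s|+\lambda}.
\end{equation}
By Rouch\'e's theorem, $\Delta$ has exactly one zero $z_\pm$ in each disc. These zeros are simple and conjugate, and they depend smoothly on $\lambda$. From $z_+^2=-\lambda^2(1-\hat g(z_+))$ we get $z_+/(i\lambda)\to1$. Then
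\[
\Delta'(z_+)=2z_+-\lambda^2\hat g'(z_+)=2i\lambda(1+o(1)),\qquad z_+'=-\frac{2\lambda(1-\hat g(z_+))}{\Delta'(z_+)}\to i .
\]
By \eqref{e:laplace}, the residues $\Pi_\pm$ of $\widehat F_\lambda$ at $z_\pm$ tend to $\Pi^\infty_\pm$. The imaginary part of the equation $\Delta(z_+)=0$ reads
\[
2a=\lambda^2\int\frac{\nu(d\vartheta)}{|z_++\vartheta|^2}.
\]
Since $|z_++\vartheta|/|i\lambda+\vartheta|\to1$ uniformly in $\vartheta\ge0$, we obtain $2a/d\to1$.

Fix $\lambda_0$ large, and put $z_+(\lambda)=z_+(\lambda_0)+i(\lambda-\lambda_0)$ for $\lambda<\lambda_0$. Then (i) and (ii) hold.

\emph{The remainder.} Gronwall's lemma gives $|F^\eps_\lambda(t)|\le e^{C\lambda t}$ on $[0,T]$. This proves (iii) for $\lambda<\lambda_0$. It also proves the first bound in \eqref{e:R1} when $\lambda t\le1$.

Let $\lambda\ge\lambda_0$ and $t>0$. The transform of $F^\eps_\lambda$ is $\widehat F_\lambda(s)/(1+\eps s)$. By \eqref{e:Fhat} we may move the inversion contour to $\partial\Sigma$. The residues give $O^\eps_\lambda$, so
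\[
R^\eps_\lambda(t)=\frac1{2\pi i}\int_{\partial\Sigma}\frac{e^{st}\widehat F_\lambda(s)}{1+\eps s}\,ds,\qquad
|R^\eps_\lambda(t)|\le C\int_0^\infty\frac{e^{-\rho t/\sqrt2}\,d\rho}{(\rho+\lambda)(1+\eps\rho)}=:\Theta(t).
\]
Clearly $\Theta(t)\le C/(\lambda t)$. By Minkowski's inequality,
\[
\|\Theta\|_2\le C\int_0^\infty\frac{\rho^{-1/2}\,d\rho}{(\rho+\lambda)(1+\eps\rho)}=\frac{C\pi}{\sqrt\lambda\,(1+\sqrt{\eps\lambda})}.
\]
This proves \eqref{e:R1}.

The points $-z_\pm$ also lie in the discs, so $|s+z_\pm|\ge\lambda/4$ on $\partial\Sigma$. For $s=r_0+\rho e^{\pm3\pi i/4}$ and $z\in\{z_+,z_-\}$ it follows that
\[
\Big|\int_t^Te^{(r-t)z}e^{sr}\,dr\Big|\le C\lambda^{-1}e^{-\rho t/\sqrt2}.
\]
The function in \eqref{e:R2} is therefore bounded by $C\Theta(t)/\lambda$, which proves \eqref{e:R2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:carleson}]
Let $f(\lambda)=\int_0^Te^{tz(\lambda)}u(t)\,dt$. Writing $e^{tz(\lambda)}$ as its value at $k$ plus the integral of its derivative in $\lambda$, we find
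\[
\one_{[k,k+1)}(\Lambda)\int_0^Te^{tz(\Lambda)}Bu\,dt=\one_{[k,k+1)}(\Lambda)Bf(k)+\int_k^{k+1}\one_{[\rho,k+1)}(\Lambda)Bf'(\rho)\,d\rho .
\]
By \eqref{e:adm}, the squared norm of this vector is at most $C\int_k^{k+1}(|f|^2+|f'|^2)\,d\lambda$. These vectors are mutually orthogonal, so it remains to bound $\int_0^\infty(|f|^2+|f'|^2)\,d\lambda$.

We use Carleson's embedding theorem \cite[Chapter~II]{ga}, combined with the Paley--Wiener theorem, in the following form. Suppose that a measure on the open left half-plane gives mass at most $C\ell$ to each square of side $\ell$ resting on the imaginary axis. Then $u\mapsto\int_0^\infty e^{st}u(t)\,dt$ is bounded from $L^2(0,\infty)$ into $L^2$ of that measure. Expansion in an orthonormal basis extends this to $U$-valued functions.

Since $\im z_+'\ge1/2$, the image of Lebesgue measure under $z$ has this property. Apply the theorem to $u(t)$ and to $tu(t)$, and use $|z'|\le2$. This proves the first inequality. The second is the dual of the first for $\bar z$.
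\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gram}]
Split both factors as in Lemma~\ref{l:split}. The product of the two oscillating parts has the symbol
\[
\sum_{i,j=\pm}\frac{\Pi_i^*\Pi_j^\eps}{\overline{z_i}+z_j}\big(e^{(T-t)\overline{z_i}}e^{Tz_j}-e^{tz_j}\big).
\]
Its coefficients are bounded by $C\chi_\eps/d$. By Lemma~\ref{l:carleson}, it contributes at most $C|(\chi_\eps/d)(\Lambda)x|$.

For the other three products we use $|B^*y|\le C|\Lambda^{9/16}y|$, which follows from \eqref{e:half}. By the spectral theorem, it suffices to show that $\lambda^{9/16}$ times the $L^2(0,T)$ norm of each symbol is at most $C(\chi_\eps/d+\lambda^{-3/4})$. Note that \eqref{e:R1} gives $\|R_\lambda\|_1\le C\lambda^{-15/16}$.
\begin{itemize}
\item The symbol $\int_t^TR_\lambda(r-t)^*O^\eps_\lambda(r)\,dr$ is bounded by $C\lambda^{-15/16}\chi_\eps e^{-at}$. The quantity to be estimated is at most
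\[
C\chi_\eps d^{-1/2}\lambda^{-3/8}\le C(\chi_\eps/d+\lambda^{-3/4}).
\]
\item For $\int_t^TO_\lambda(r-t)^*R^\eps_\lambda(r)\,dr$, estimate \eqref{e:R2} gives the bound $C\lambda^{-15/16}$.
\item For $\int_t^TR_\lambda(r-t)^*R^\eps_\lambda(r)\,dr$, Young's inequality gives the bound
\[
\lambda^{9/16}\|R_\lambda\|_1\|R_\lambda^\eps\|_2\le C\lambda^{-7/8}.
\]
\end{itemize}
Since $\lambda\ge c_0$, the last two bounds are at most $C\lambda^{-3/4}$.
\end{proof}

\end{document}
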